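\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand*{\SQ}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\null\hfill\ensuremath{\triangle}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Simple-Spectrum Criterion for
Charge-Balanced Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In electrical neurostimulation, the input has to sum to zero over every
cycle. Qin, Liu and van Gerven showed that an $n$-dimensional system
$x_{k+1}=Ax_k+Bu_k$ is controllable under this constraint, with cycles of
length $h\ge2$, if $(A,B)$ is controllable, $1$ is not an eigenvalue of $A$,
and $A^h$ has $n$ distinct eigenvalues. This note proves their theorem by a
dimension count: under these assumptions, the $n$ matrices $A^{ph}(A-I)$,
$0\le p<n$, form a basis of the polynomials in $A$. The proof rests on the
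Cayley--Hamilton theorem and needs neither the Popov--Belevitch--Hautus test
nor diagonalization. It keeps the prescribed $h$, and it reaches every target
in $n$ cycles with one biphasic pulse per cycle.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A stimulating electrode that leaves net charge behind can corrode and can harm
the surrounding tissue. Brain stimulators therefore withdraw, within each
cycle, the charge that they inject. The usual waveform is the biphasic pulse,
in which a current is followed by its opposite. For a control engineer, this
raises the question of which states can still be reached when the input must
sum to zero over every block of $h$ steps.

For discrete-time linear systems, the main theorem of
\citet[Theorem~6]{qin2025} says that all states can be reached, provided that
$(A,B)$ is controllable, $1$ is not an eigenvalue of $A$, and $A^h$ has a
simple spectrum. The purpose of this note is to give a shorter and more
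elementary proof of that theorem.

\textbf{Related work.}
The proof of \citet{qin2025} parametrizes all balanced blocks, forms a lifted
system, and applies the Popov--Belevitch--Hautus (PBH) test to it. To verify
the test, it diagonalizes $A$ and $A^h$ simultaneously and computes the
annihilator of the space of balanced blocks. \citet[Theorem~7]{ruan2026} later
found a necessary and sufficient condition, valid when $h$ exceeds the index of
the zero eigenvalue of $A$, which contains the earlier theorem. They also apply
the PBH test to the lifted system, decomposing the eigenspaces of $A^h$ and
treating three spectral cases in separate lemmas.

The ingredients of our argument have precedents. The input matrix $(A-I)B$
appears for $h=2$ in the treatment of repetitive blocks by
\citet[proof of Theorem~18]{qin2025}, and \citet[Lemma~4]{ruan2026} identify
the factor $A-I$ for every $h$. The principle that sampling preserves
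controllability when it keeps distinct eigenvalues apart goes back to
\citet{kalman1963}. Our dimension count is a variant of the textbook fact that
every matrix commuting with a matrix of simple spectrum is a polynomial in it
\citep{horn2013}. None of these results is assumed below.

\textbf{Contribution.}
We use a single biphasic pulse per block, so the space of balanced blocks and
its annihilator never have to be described. We then count dimensions among the
polynomials in $A$, before $B$ enters. This count replaces both the PBH test
and the passage from eigenvectors of $A^h$ to eigenvectors of $A$. The complete
proof consists of formula~\eqref{response} and the two paragraphs after
Theorem~\ref{thm_main}. Under the three original hypotheses, it gives the
original conclusion for the prescribed block length, using a restricted class
of inputs. The remaining statements are complements, and the proof does not
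depend on them.

\section{Problem Formulation}

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and let the state evolve as
\begin{equation}\label{sys}
    x_{k+1}=Ax_k+Bu_k,\qquad k\ge0.
\end{equation}
We write $\sigma(A)$ for the set of complex eigenvalues of $A$. As usual, the
pair $(A,B)$ is \emph{controllable} if the columns of $B,AB,\dots,A^{n-1}B$
span $\R^n$.

Fix an integer $h\ge2$. For $p\ge0$, block $p$ consists of the inputs
$u_{ph},\dots,u_{ph+h-1}$. It is \emph{charge-balanced} if
\begin{equation}\label{balance}
    u_{ph}+u_{ph+1}+\cdots+u_{ph+h-1}=0.
\end{equation}

\begin{defn}\label{def_ctr}
    We call~\eqref{sys} \emph{controllable with charge-balanced blocks of
    length $h$} if, for all $x_0,x_f\in\R^n$, some sequence of $b\ge1$ blocks
    satisfying~\eqref{balance} gives $x_{bh}=x_f$.
\end{defn}

This is the fixed-length notion of \citet{ruan2026}. The definition of
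\citet{qin2025} asks for less, since it allows $h$ to be chosen freely. Their
proof, however, establishes the fixed-length property for each $h\ge2$ such
that $A^h$ has a simple spectrum, and this matters because applications call
for short blocks. We therefore prove the fixed-length statement.

\section{Non-repetitive blocks}

\subsection{Reachability with one pulse per block}

In block $p$, choose an amplitude $v_p\in\R^m$ and apply
\begin{equation}\label{pulse}
    (u_{ph},\dots,u_{ph+h-1})=(0,\dots,0,v_p,-v_p).
\end{equation}
This block satisfies~\eqref{balance}, and it gives
$x_{(p+1)h}=A^hx_{ph}+(A-I)Bv_p$. Writing $M_p:=A^{ph}(A-I)$, we obtain after
$b$ blocks
\begin{equation}\label{response}
    x_{bh}=A^{bh}x_0+\sum_{p=0}^{b-1}M_{b-1-p}Bv_p .
\end{equation}

\subsection{Controllability}

We can now prove Theorem~6 of \citet{qin2025}, with the waveform and the
horizon made explicit.

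\begin{thm}\label{thm_main}
    Let $h\ge2$, and suppose that
    \begin{enumerate}
        \item[(i)] $(A,B)$ is controllable,
        \item[(ii)] $1\notin\sigma(A)$, and
        \item[(iii)] $A^h$ has $n$ distinct eigenvalues.
    \end{enumerate}
    Then~\eqref{sys} is controllable with charge-balanced blocks of length
    $h$. Moreover, $n$ blocks of the form~\eqref{pulse} suffice to steer any
    $x_0$ to any $x_f$.
\end{thm}

\begin{pf}
    The matrices $M_0,\dots,M_{n-1}$ are linearly independent. Indeed, a linear
    relation among them reads $f(A^h)(A-I)=0$, where $f$ is a real polynomial
    of degree less than $n$. By (ii), $f(A^h)=0$, so $f$ vanishes at every
    eigenvalue of $A^h$. By (iii), there are $n$ of these, so $f=0$.

    By the Cayley--Hamilton theorem, these $n$ independent matrices lie in the
    span of the $n$ matrices $I,A,\dots,A^{n-1}$, so they form a basis of that
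    span. Hence each of $B,AB,\dots,A^{n-1}B$ is a linear combination of
    $M_0B,\dots,M_{n-1}B$. By (i), the columns of the latter matrices span
    $\R^n$. Thus, for $b=n$, the sum in~\eqref{response} takes every value in
    $\R^n$, including $x_f-A^{nh}x_0$. \SQ
\end{pf}

\begin{rem}
    The lifted pair of \citet{qin2025} is $(A^h,SQ)$, where
    $S=[A^{h-1}B\;\cdots\;AB\;\;B]$ and the columns of $Q$ form a basis of the
    balanced blocks. Every block~\eqref{pulse} lies in the range of $Q$, so
    Theorem~\ref{thm_main} also gives controllability of this pair. In
    particular, the Gramian in their minimum-energy control law is invertible
    for every horizon $b\ge n$.
\end{rem}

The basis found in the proof does not involve $B$. It therefore converts
unconstrained inputs into balanced ones, whether or not $(A,B)$ is
controllable.

\begin{cor}\label{cor_convert}
    Let $h\ge2$ and assume (ii) and (iii). There are real numbers $c_{kp}$,
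    $0\le k,p<n$, depending only on $A$ and $h$, with the following property.
    If unconstrained inputs $a_0,\dots,a_{n-1}$ steer~\eqref{sys} from $0$ to
    $y$ in $n$ steps, then the pulses~\eqref{pulse} with
    $v_p=\sum_k c_{kp}a_k$ steer it from $0$ to $y$ in $n$ blocks.
\end{cor}

\begin{pf}
    The basis property used only (ii) and (iii), so we may expand
    $A^{n-1-k}=\sum_p c_{kp}M_{n-1-p}$. Then~\eqref{response} gives
    $x_{nh}=\sum_kA^{n-1-k}Ba_k=y$. \SQ
\end{pf}

\begin{exmp}\label{ex_rot}
    Let $A$ be the planar rotation by $2\pi/3$, as in
    \citet[Example~9]{qin2025}, and let $h=2$. From $A^2+A+I=0$ we get
    $M_0=A-I$ and $M_1=A+2I$, so
    \begin{equation*}
        A=\tfrac13(M_1+2M_0),\qquad I=\tfrac13(M_1-M_0).
    \end{equation*}
    Set $v_0=(a_0+a_1)/3$ and $v_1=(2a_0-a_1)/3$. For every $B$, the balanced
    sequence $(v_0,-v_0,v_1,-v_1)$ leads from the origin to the same state as
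    the unconstrained sequence $(a_0,a_1)$. \QEDA
\end{exmp}

Condition (iii) serves only to secure the prescribed block length. If $h$ may
be chosen freely, it can be dropped. This also follows at once from
\citet[Lemma~4]{ruan2026}; we include a direct argument.

\begin{prop}\label{prop_long}
    Under (i) and (ii), one charge-balanced block of length $n+1$ suffices to
    steer any $x_0$ to any $x_f$.
\end{prop}

\begin{pf}
    By (i) and (ii), there are $a_0,\dots,a_{n-1}\in\R^m$ with
    \begin{equation*}
        (A-I)\sum_{k=0}^{n-1}A^{n-1-k}Ba_k=x_f-A^{n+1}x_0 .
    \end{equation*}
    Put $a_{-1}=a_n=0$ and $u_k=a_k-a_{k-1}$ for $0\le k\le n$. These inputs
    sum to zero, and $\sum_{k=0}^nA^{n-k}Bu_k$ equals the left-hand side above.
    Hence $x_{n+1}=x_f$. \SQ
\end{pf}

\section{Repetitive blocks}

Formula~\eqref{response} also covers open-loop stimulation, in which one block
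is repeated. For $h=2$, the next statement is Theorem~18 of \citet{qin2025}.
The argument is essentially theirs, and the pulse~\eqref{pulse} carries it over
to every $h$.

\begin{prop}
    Let $h\ge2$ and $b\ge1$. Suppose that $B$ has rank $n$, that
    $1\notin\sigma(A)$, and that no $\lambda\in\sigma(A)$ satisfies both
    $\lambda^{hb}=1$ and $\lambda^h\neq1$. Then $b$ identical charge-balanced
    blocks of length $h$ suffice to steer any $x_0$ to any $x_f$.
\end{prop}

\begin{pf}
    Taking $v_p=v$ for all $p$ in~\eqref{response} gives
    \begin{equation*}
        x_{bh}=A^{bh}x_0+g(A)Bv,\quad
        g(z):=(z-1)\sum_{p=0}^{b-1}z^{ph}.
    \end{equation*}
    At $z=\lambda\in\sigma(A)$, the sum equals $b$ if $\lambda^h=1$, and
    $(\lambda^{hb}-1)/(\lambda^h-1)\neq0$ otherwise. Since $\lambda\neq1$, we
    have $g(\lambda)\neq0$. Therefore $g(A)$ is invertible, and $g(A)B$ has
    rank $n$. \SQ
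\end{pf}

\section{Conclusion}

When $1\notin\sigma(A)$ and $A^h$ has a simple spectrum, the matrices that
propagate $n$ biphasic pulses span the same space as those that propagate $n$
unconstrained inputs. The controllability theorem of \citet{qin2025} follows by
multiplying by $B$.

The argument does not replace the exact criterion of \citet{ruan2026}, because
a fixed pulse can be insufficient when eigenvalues of $A^h$ coincide. For the
rotation in Example~\ref{ex_rot} with $B=[1\;\,0]^\top$ and $h=3$, all the
$M_p$ are equal, so the pulses~\eqref{pulse} reach only a line from the origin.
General balanced blocks of that length reach the whole plane, by
Proposition~\ref{prop_long}.

\end{document}
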